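# The Complexity of Two-Dimensional Non-blocking Counter Reachability Games with Objective (1,0)

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a counter reachability game under the non-blocking semantics, a counter that would become negative is set to zero. Reichert observed that, with one counter, the objective values 0 and 1 behave very differently. We ask what happens when two counters must reach these two values simultaneously. Two-dimensional games are undecidable under the integer and VASS semantics. In contrast, we prove that deciding the winner of a non-blocking game with objective vector $(1,0)$ is EXPSPACE-complete when updates lie in $\{-1,0,1\}$, and 2EXPSPACE-complete when they are written in binary. The upper bounds hold for every two-dimensional objective vector with a zero entry.

## 1 Introduction

In a counter reachability game, two players, Reacher and Opponent, move a token along the edges of a finite graph. Each edge adds an integer vector to a tuple of counters. Reacher tries to bring the token to a given location with given counter values. The game is *short-ranged* if all updates lie in $\{-1,0,1\}$.

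Reichert [1] compared three ways of treating a counter that would become negative. The $\mathbb Z$ semantics allows it, the VASS semantics disables the edge, and the *non-blocking* semantics sets the counter to zero. Under the first two, the winner is undecidable in dimension two [1,2]. In dimension one, short-ranged games are PSPACE-complete under all three, with one exception: non-blocking games with objective value 0 are in P [1]. With binary updates, one-counter reachability games are EXPSPACE-complete [3,4].

This exception suggests a question. Take a non-blocking counter with the hard objective value 1, and add a second one with the easy objective value 0. What does the second counter cost? We show that it costs exactly one exponential.

In Section 3 we prove that non-blocking games with objective $(1,0)$ are EXPSPACE-hard when short-ranged, and 2EXPSPACE-hard with binary updates. The reduction builds a clock and squares its period repeatedly, in the spirit of Lipton's construction [8].

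In Section 4 we prove the matching upper bounds, for every objective $(\kappa,0)$ with $\kappa\ge0$. In a short-ranged game, the frontier of the winning set is piecewise linear up to a doubly exponential period. The main difficulty is to show that only exponentially many of its pieces can be very long.

The closest earlier result is due to Abdulla et al. [5]. They prove that energy games on one-counter automata with one energy dimension are decidable, using two semi-decision procedures that give no complexity bound. In their games the play stops when the energy runs out. In ours the counter is truncated and the play continues, and our lower bounds exploit this. Linear frontiers also appear in the belt theorem for simulation between one-counter nets [4,6]. We borrow the "vector travel" of [4] as Lemma 5, and we use a separation of scales in the style of Rackoff [9]. One-player non-blocking systems are studied in [7] under the name *monus semantics*.

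## 2 Definitions

A game consists of a finite set $Q$ of locations, each owned by one player, and a finite set of edges $E\subseteq Q\times\mathbb Z^2\times Q$. Every location has an outgoing edge. In a configuration $(q,x,y)\in Q\times\mathbb N^2$, the owner of $q$ chooses an edge $(q,(a,b),q')$, and the play moves to
$$(q',\ \max(x+a,0),\ \max(y+b,0)).$$
A configuration is *winning* if Reacher can force a visit to the objective $(q_f,\kappa,0)$.

Following [1], Reach-NBVASS$_2((\kappa,0))$ is the problem of deciding whether a given configuration is winning. A superscript 1 restricts it to short-ranged games. Numbers are written in binary. An edge can be replaced by a path of unit updates through fresh locations, moving each counter in one direction only. This *splitting* preserves the winner.

A *node* is a pair $v=(q,x)$, and $x$ is its *column*. We write $v+d$ for $(q,x+d)$. An edge $(q,(a,b),q')$ induces *arcs* $(q,x)\xrightarrow{b}(q',\max(x+a,0))$.

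Replaying the same edges from a smaller $y$ leaves the first counter unchanged and does not increase the second. So, as in [1], the winning set is downward closed in $y$. It is described by the *threshold*
$$f(v)=\sup\{y\mid (v,y)\text{ is winning}\}\in\{\bot\}\cup\mathbb N\cup\{\infty\},$$
where $\bot=\sup\emptyset$ lies below 0.

Let $c\ominus b=c-b$ if $c\ne\bot$ and $c\ge b$, and let $c\ominus b=\bot$ otherwise. For $y\in\mathbb N$ we have $\max(y+b,0)\le c$ if and only if $y\le c\ominus b$. For a function $h$ on nodes, let $\Phi h(v)$ be the maximum of $h(w)\ominus b$ over the arcs $v\xrightarrow b w$ if Reacher owns $v$, and the minimum otherwise. Then $f=\Phi f$, except at $(q_f,\kappa)$, where $f=\max(0,\Phi f)$.

In a short-ranged game, a *barrier* on an interval of columns is a function $h$ on that interval such that $h\ge\Phi h$ on all its columns other than the end columns. Intervals may be infinite to the right. Horizontal translates of barriers are barriers.

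**Lemma 1.**
1. If $h\ge\Phi h$ everywhere and $h(q_f,\kappa)\ge0$, then $h\ge f$.
2. In a short-ranged game, let $h$ be a barrier on an interval $I$ to the right of $\kappa$. If $h\ge f$ on the end columns of $I$, then $h\ge f$ on $I$.

*Proof.* Wherever $h\ge\Phi h$, Opponent can preserve the condition $y>h(v)$. In case 1 this avoids the objective forever. In case 2 the play either stays in $I$ forever, or reaches an end column with $y>f(v)$. ∎

## 3 Lower bounds

### 3.1 Signals

We view the first counter as time and the thresholds as the values on the wires of a circuit. The *signal* of a location $q$ is the function $x\mapsto f(q,x)$.

Let $\kappa=1$, and let the only edge from $q_f$ be a loop labelled $(0,0)$. Its signal, $\mathit{pulse}$, equals 0 at $x=1$ and $\bot$ elsewhere. No edge of the circuit increases the first counter, so every signal equals $\bot$ at $x=0$. We extend signals by $\bot$ to negative arguments.

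From signals $u,u'$, one more location produces any of the following.

- The maximum $u\vee u'$ or the minimum $u\wedge u'$: a Reacher or an Opponent location with two edges labelled $(0,0)$.
- The delayed signal $u\langle d\rangle:x\mapsto u(x-d)$: one edge labelled $(-d,0)$.
- The signal $u+c$, meaning $u\ominus(-c)$: one edge labelled $(0,-c)$. Note that $0-1$ gives $\bot$.
- The test $[u]$, equal to $\infty$ where $u\neq\bot$ and to $\bot$ elsewhere: a Reacher location with a loop $(0,-1)$ and an exit $(0,0)$.

We read $\infty$ as true and $\bot$ as false. Definitions may be recursive, provided that every cycle contains a positive delay. By induction on $x$ they then have a unique solution, which must be the threshold of the game.

Fix $K\ge2$, and write $x=1+Kt+k$ with $0\le k<K$. We call $k$ the *track* and $t$ the *time*. The signal $u^-=u\langle K\rangle$ gives the previous value on the same track. Define
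$$\begin{aligned}
\mathit{one}&=[\mathit{pulse}], & \mathit{zero}&=\mathit{pulse}\vee \mathit{zero}\langle1\rangle,\\
\mathit{first}&=\mathit{one}\vee\mathit{first}^-, & \mathit{down}&=(\mathit{pulse}\langle1\rangle+(K-2))\vee(\mathit{down}\langle1\rangle-1),\\
\mathit{other}&=[\mathit{down}]\vee\mathit{other}^-.
\end{aligned}$$
Then $\mathit{zero}$ equals 0 for all $x\geq 1$, $\mathit{first}$ is true exactly on track 0, and $\mathit{other}$ is true exactly on the other tracks.

### 3.2 Reduction from counter machines

Signals cannot be negated, so we cannot test directly that a value is zero. We store its complement instead, and use a clock to test that the complement is maximal.

An *$(s,T)$-clock* on a track, with $T\geq2$, consists of three Boolean signals. The signal $\mathit{start}$ is true only at time $s$. The signal $\mathit{tick}$ is true exactly at times $s,s+T,s+2T,\dots$, and $\mathit{rest}$ is true exactly at the other times after $s$.

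We consider deterministic counter machines whose counters start at zero. A transition may test $c=0$, $c>0$, $c=T-1$ or $c<T-1$, and may increment, decrement or reset counters.

**Lemma 2.** Given such a machine, one can build in polynomial time a circuit over $\mathit{start},\mathit{tick},\mathit{rest}$, with a Boolean signal for each state and each transition, that behaves as follows.

- Suppose that a track carries an $(s,T)$-clock and that the counters of the machine stay below $T$. Then at time $s+(j+1)T$, the true signals are those of the state of the $j$-th configuration and, if $j\ge1$, of the transition leading to it. At all other times these signals are false.
- On a track where $\mathit{start}$ is always false, they are always false.

*Proof.* For a signal $u$ that equals $\bot$ between ticks, let
$$\begin{aligned}
\mathit{hold}_u&=u\vee(\mathit{rest}\wedge\mathit{hold}_u^-), & \mathit{old}_u&=\mathit{tick}\wedge\mathit{hold}_u^-,\\
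\mathit{drain}_u&=u\vee(\mathit{rest}\wedge(\mathit{drain}_u^--1)), & \mathit{full}_u&=\mathit{tick}\wedge[\mathit{drain}_u^-].
\end{aligned}$$
At a tick, $\mathit{old}_u$ is the value of $u$ at the previous tick, and $\mathit{full}_u$ tells whether that value was at least $T-1$. The signal $\mathit{init}=\mathit{old}_{\mathit{start}}$ is true only at time $s+T$. Let
$$\mathit{ramp}=(\mathit{tick}\wedge\mathit{zero})\vee(\mathit{rest}\wedge(\mathit{ramp}^-+1)).$$
Then $\mathit{ramp}^-=T-1$ at every tick after the first.

We represent a counter $c$ by signals $u=c$ and $\bar u=T-1-c$. The four tests are, in the order listed above, $\mathit{full}_{\bar u}$, $[\mathit{old}_u-1]$, $\mathit{full}_u$ and $[\mathit{old}_{\bar u}-1]$.

The signal $\mathit{fire}_\theta$ of a transition $\theta$ is the conjunction of its test with $\mathit{old}_r$, where $r$ is the signal of its source. The signal of a state is the disjunction of its incoming transitions, together with $\mathit{init}$ for the initial state. Finally,
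$$u=(\mathit{init}\wedge\mathit{zero})\vee\bigvee_\theta(\mathit{fire}_\theta\wedge u_\theta),\qquad
\bar u=(\mathit{init}\wedge\mathit{ramp}^-)\vee\bigvee_\theta(\mathit{fire}_\theta\wedge\bar u_\theta).$$
Here $(u_\theta,\bar u_\theta)$ is $(\mathit{old}_u+e,\mathit{old}_{\bar u}-e)$ if $\theta$ adds $e$ to $c$, and $(\mathit{zero},\mathit{ramp}^-)$ if $\theta$ resets $c$. The claims follow by induction on time. ∎

**Theorem 3.** Reach-NBVASS$^1_2((1,0))$ is EXPSPACE-hard, and Reach-NBVASS$_2((1,0))$ is 2EXPSPACE-hard.

*Proof.* Apply Lemma 2 to the machine with one state $r$ that increments its counter if $c<T-1$ and resets it if $c=T-1$. It turns an $(s,T)$-clock into the $(s+T,T^2)$-clock
$$\mathit{start}'=\mathit{init},\qquad \mathit{tick}'=\mathit{init}\vee\mathit{fire}_{\rm reset},\qquad \mathit{rest}'=\mathit{fire}_{\rm inc}\vee(\mathit{rest}\wedge\mathit{hold}_r).$$
Let $\mathit{even}=\mathit{one}\vee\mathit{even}\langle2K\rangle$, and feed the output of each track into the next:
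$$\begin{aligned}
\mathit{start}&=\mathit{one}\vee(\mathit{other}\wedge\mathit{start}'\langle1\rangle),\\
\mathit{tick}&=\mathit{even}\vee(\mathit{other}\wedge\mathit{tick}'\langle1\rangle),\\
\mathit{rest}&=\mathit{even}^-\vee(\mathit{other}\wedge\mathit{rest}'\langle1\rangle).
\end{aligned}$$
Track 0 carries a $(0,2)$-clock, so track $k$ carries a clock of period $2^{2^k}$.

A deterministic Turing machine using space $S$ is simulated by a deterministic counter machine with counters below $2^{O(S)}$, which stores the two halves of the tape as numbers [10]. Fix a language in EXPSPACE or 2EXPSPACE. From an input word we thus obtain, in polynomial time, a counter machine that reaches its accepting state if and only if the word is in the language. Its counters stay below $2^{2^{K-1}}$, where $K$ is polynomial in the first case and exponential in the second.

Run this machine on the last track, by applying Lemma 2 with the start signal $\mathit{start}\wedge\mathit{first}\langle K-1\rangle$. Add an initial Reacher location with a loop $(1,0)$ and an edge $(0,0)$ to the location of the accepting state. From counters $(0,0)$, Reacher wins if and only if the accepting signal is true somewhere.

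With binary labels the game has polynomial size. When $K$ is polynomial, splitting the edges keeps it polynomial. ∎

## 4 Upper bounds

From now on the game is short-ranged, and $n=|Q|$. We call a number *small* if it is at most doubly exponential in a polynomial of the instance size. We say *few* for at most singly exponential. The polynomials never depend on the instance. A product of few small numbers is small.

We show that $f$ consists of few linear-periodic pieces, apart from a small number of columns. Integer programming then shortens these pieces to give a certificate for Opponent. Its size is exponential in the number of pieces, which is why we need few pieces and not merely a small number.

### 4.1 A bound for piecewise affine functions

We start with the continuous objects that will arise from thresholds by rescaling.

A *profile* is a finite nonempty family $(\varphi_q)_{q\in S}$ of continuous functions on a bounded open interval $X$, each with finitely many affine pieces. A point is *regular* if, on some neighbourhood of it, all the functions are affine and any two of them either coincide or do not meet. The other points are *singular*.

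Let $D\subsetneq S$, and suppose that $\max_{q\notin D}\varphi_q(x)-\rho x$ has a local maximum, not necessarily strict, at some point of $X$. Let $C$ be the set of those $q\notin D$ for which $\varphi_q$ is largest at that point. We call $(D,C,\rho)$ a *contact*. Consider the following property.

> **(F)** Let $(D,C,\rho)$ be a contact, $\ell$ a line of slope $\rho$, and $J\subset X$ a closed interval. Suppose that the functions of $D$ are at least $\ell$ on $J$, and that those of $C$ are at least $\ell$ at both ends of $J$. Then those of $C$ are at least $\ell$ on $J$.

A profile $\varphi$ is *taut* if both $\varphi$ and $-\varphi$ satisfy (F). For $D=\emptyset$, property (F) says that $\min_{q\in C}\varphi_q(x)-\rho x$ is quasi-concave, that is, its superlevel sets are intervals.

**Proposition 4.** A taut profile of at most $m$ functions has at most $V(m)=2^{O(m^4)}$ singular points.

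*Proof.* Consider first a single function $\varphi$. If $\sigma$ is the slope of a piece, then $\varphi(x)-\sigma x$ is quasi-concave and quasi-convex, hence monotone. So $\sigma$ is the least or the greatest slope, and there are at most two slopes. Three consecutive pieces would give a concave and a convex corner. For $\rho$ strictly between the two slopes, the concave corner makes $\varphi(x)-\rho x$ quasi-concave, which the convex corner contradicts. Thus $V(1)=1$ suffices.

Call an interval *simple* if all the functions coincide on it, or if $S$ splits into nonempty sets $A,B$ with the functions of $A$ strictly above those of $B$ throughout it.

On an open simple interval, the common function in the first case is taut. In the second case $A$ and $B$ are both taut; by symmetry it is enough to check (F). A contact of $A$ is a contact of $S$. A contact $(D,C,\rho)$ of $B$ gives the contact $(A\cup D,C,\rho)$ of $S$. Suppose that $t=\max_J(\ell-\min_{q\in C}\varphi_q)$ is positive. For some $0<\varepsilon\le t$, the line $\ell-t+\varepsilon$ lies below the functions of $A$ on $J$. Applying (F) to this line contradicts the definition of $t$.

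Cut $X$ from left to right into open simple intervals, each as long as possible, with cut points $x_1<\dots<x_r$. The intervals $[x_1,x_3],[x_3,x_5],\dots$ are not simple, and we call them *rounds*. Put
$$R=4(m+1)m^m,\qquad K_0=2R^m,\qquad K_1=2^{m+1}(K_0+1).$$
We show that there are fewer than $2K_1^2$ rounds. Then $r\le4K_1^2$, and the recurrence $V(m)\le r+2(r+1)V(m-1)$ gives the proposition. Write $U=\max_q\varphi_q$ and $L=\min_q\varphi_q$.

*Step 1. Any $K_1^2$ consecutive rounds contain points $z_0<\dots<z_{K_0}$, with a round between any two, such that either the points $(z_j,U(z_j))$ are in strictly concave position, or $U$ is affine on $[z_0,z_{K_0}]$.*

Form $K_1$ groups of $K_1$ consecutive rounds. Suppose that $U$ has a concave corner inside each group. Pick one in every second group, and keep $K_0+1$ of these corners $z_j$ with the same set $C$ of maximal functions. Let $\rho$ lie strictly between the two slopes of $U$ at $z_j$. The function $\min_{q\in C}\varphi_q(x)-\rho x$ is quasi-concave and has a strict local maximum at $z_j$, which is therefore its unique global maximum. So the other points $(z_i,U(z_i))$ lie strictly below a line through $(z_j,U(z_j))$, as required.

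Otherwise $U$ is convex on some group. Choose a regular point in each of its affine pieces there. No three of these points have the same set $C$, since (F) would fail for the middle slope. So $U$ has at most $2^{m+1}$ pieces on this group, and one of them contains $K_0$ rounds.

*Step 2. These rounds contain a* bump*, that is, points $a<c<b$ and a line that is at least $U$ at $a$ and $b$ and strictly below $L$ at $c$.*

For $J=[z_i,z_j]$ with $j\ge i+2$, let $\ell_J$ be the chord of $U$ over $J$. Let $E(J)$ be the set of those $q$ with $\varphi_q\ge\ell_J$ at some interior point of $J$. This set is nonempty, and $E(J')\subseteq E(J)$ whenever $J'\subseteq J$.

Start from $[z_0,z_{K_0}]$ and cut it into $R$ parts, each spanning the same number of the points $z_j$. If some part has a smaller set $E$, repeat inside that part. After at most $m-1$ descents we obtain an interval $J$ all of whose $R$ parts have the set $E=E(J)$.

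Each part $J'$ yields an ordered partition $C_1,\dots,C_t$ of $E$, as follows. Let $D=C_1\cup\dots\cup C_{s-1}\ne E$. The function $\max_{q\notin D}\varphi_q-\ell_{J'}$ is nonpositive at the ends of $J'$ and nonnegative somewhere inside. So it attains its maximum at an interior point. This gives a contact $(D,C_s,\text{slope of }\ell_{J'})$, and at that point all functions of $C_s$ are at least $\ell_{J'}$.

There are at most $m^m$ ordered partitions. Hence $2m+2$ parts $J_0<\dots<J_{2m+1}$ have the same partition and have chord slopes on the same side of the slope of $\ell_J$. Reflecting $X$ if necessary, assume that their slopes are at least that of $\ell_J$.

Let $\ell$ be the line parallel to $\ell_{J_{2m}}$ that meets $\ell_J$ at the left end of $J$. Then $\ell\ge\ell_J$ on $J$, and by concavity $\ell\le\ell_{J_i}$ on $J_i$ for $i\le2m$. For $s=1,\dots,t$, apply (F) to $\ell$ and to the $s$-th contact of $J_{2m}$, between the points found for $C_s$ in $J_{s-1}$ and in $J_{2m-s+1}$. By induction, the functions of $C_1,\dots,C_s$ are at least $\ell$ from $J_s$ to $J_{2m-s}$.

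So on $J_m$ the functions of $E$ are at least $\ell$, while the others are strictly below $\ell_J$. Since $J_m$ contains a round, it is not simple, and therefore $E=S$. If $U$ were affine, all functions would coincide on $J_m$, which is also excluded. So the position is strictly concave. Then $\ell$ is steeper than $\ell_{J_{2m+1}}$, hence steeper than $\ell_J$, and $L\geq\ell>\ell_J$ on $J_m$. This is a bump.

*Step 3. There are fewer than $2K_1^2$ rounds.*

Otherwise we find a bump $a<c<b$ of slope $\rho$. Applying Step 2 to $-\varphi$, we also find to its right points $a'<c'<b'$ and a line of slope $\rho'$ that is at most $L$ at $a'$ and $b'$ and strictly above $U$ at $c'$.

The construction of Step 2, applied to the bump, partitions all of $S$ by successive contacts of slope $\rho$. Applying (F) to them in turn shows that $L(x)-\rho x$ is quasi-concave on $X$. Symmetrically, $U(x)-\rho'x$ is quasi-convex.

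If $\rho\le\rho'$, then $L(x)-\rho x$ is smaller at $b$ than at $c$, and larger at $b'$ than at $c'$. If $\rho\ge\rho'$, then $U(x)-\rho'x$ is larger at $c$ than at $a$, and smaller at $c'$ than at $a'$. Both are impossible. ∎

### 4.2 Solutions on periodic sets

We now study the threshold equations away from zero. For an integer-valued function $g$, the *slack* of an arc $v\xrightarrow b w$ is $g(w)-b-g(v)$, and the arc is *tight* if its slack is 0. Given integer *ranks* on the nodes, consider the following condition at a node $v$.

> **(S)** If Reacher owns $v$, all arcs from $v$ have slack at most 0, and some tight arc decreases the rank. If Opponent owns $v$, all arcs from $v$ have slack at least 0, some arc is tight, and every tight arc decreases the rank.

The threshold $f$ satisfies (S) wherever $1\le f(v)<\infty$, reading $\bot$ as $-\infty$. The rank of $v$ is the number of moves that Reacher needs to win from $(v,f(v))$.

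In this subsection and the next, columns range over $\mathbb Z$ and there is no truncation. Let $G$ be a set of nodes invariant under translation by $p$. A *solution on $G$ over an interval $I$* is an integer-valued function on the nodes of $G$ in $I$ that satisfies (S) outside the end columns, for some ranks and for the arcs within $G$. Translating a solution by a multiple of $p$, or adding a constant to it, gives a solution.

**Lemma 5** (after [4]). Let $g,g'$ be solutions on $G$ over a finite interval. From every node of $G$ in this interval there is a simple path to an end column such that each of its arcs $v\xrightarrow b w$ satisfies
$$g(w)\ge g(v)+b\qquad\text{and}\qquad g'(w)\le g'(v)+b.$$
In particular, $g-g'$ does not decrease along the path.

*Proof.* At a Reacher node, take an arc that is tight and rank-decreasing for $g$. At an Opponent node, take an arc that is tight for $g'$. The inequalities follow from (S). If $g-g'$ does not increase on an arc, then the arc is tight for $g$ and decreases its rank. So no node repeats. ∎

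Taking $g=g'$ gives a path of tight arcs to an end column. Hence a nonempty $G$ meets every column as soon as it carries a solution over $4p$ columns.

The next lemma is a standard pigeonhole argument on words.

**Lemma 6.** Consider a word over $A$ letters, indexed by an interval. Suppose that two factors of equal length, whose positions differ by a multiple of $p$, are equal whenever their first letters agree and their last letters agree. Then, after removing $A^2p$ positions at each end, the word has a period $kp$ with $1\le k\le A^2$.

*Proof.* For an interval $[a,b]$, two of the factors $[a+ip,\ b-A^2p+ip]$ with $0\le i\le A^2$ are equal. For an infinite interval, apply this to all prefixes and take a value of $k$ that occurs infinitely often. ∎

**Lemma 7.** Let $g$ be a solution over $I$, and let $P$ be a multiple of $(4^n)!\,p$. If $v\in G$ lies in a column $x$ with $[x-P,x+2P]\subseteq I$, then $|g(v+P)-g(v)|\le5nP$.

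*Proof.* Otherwise some integer $c$ strictly between the two values is not taken by $g$ on $[x-P,x+2P]$. Label each of these columns by its set of locations with value above $c$. Apply Lemma 5 to two translates of $g$. Since neither takes the value $c$, the condition that the first is above $c$ and the second is below $c$ persists along the path. So the labels satisfy the hypothesis of Lemma 6 with $A=2^n$. On $[x,x+P]$ they therefore have a period dividing $P$, which contradicts the choice of $c$. ∎

Assume from now on that $p$ is small, and put $P=p\,\big((4^n)!\,(n^n)!\big)^n$. A function is *$P$-linear* on an interval if $g(v+P)-g(v)$ is $P$-periodic there.

The first step of the next proof adapts the additive chains used to study periodic points of nonexpansive maps; see [11].

**Proposition 8.** The interval of any solution can be cut into a small number of intervals on which the solution is $P$-linear.

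*Proof.* It is enough to treat finite intervals, with a bound independent of their length. Intervals shorter than a fixed small bound can be cut into single columns, so we ignore them.

We cut the interval into a small number of intervals. On each of them we remove from $G$ a periodic subset that meets every column and on which $g$ is linear. What remains is a solution on a set whose period divides $(4^n)!\,(n^n)!\,p$. After at most $n$ such rounds, $G$ is empty.

Let $p_0=(4^n)!\,p$, $r=n(n+1)$ and $k_{\max}=(2nr+1)n^n$. For $k\le k_{\max}$, let $M_k(x)$ be the maximum of $g(v+kp_0)-g(v)$ over the nodes of $G$ in column $x$. By Lemma 5 this integer-valued function is quasi-convex. By Lemma 7 its absolute value is small away from the ends. After a small number of cuts, we may therefore assume that every $M_k$ is constant. These constants satisfy $M_{k+l}\le M_k+M_l$.

*Step 1. There is $k\le n^n$ with $M_{2rk}=2rM_k$.*

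Call a pair $(v,v+kp_0)$ *extremal* if $g$ increases by $M_k$ from the first node to the second. Call a multiset of positive integers *additive* if $M_{\sum k}=\sum M_k$. By subadditivity, submultisets of additive multisets are additive. Also, consecutive extremal pairs concatenate to an extremal pair, and their lengths form an additive multiset.

Take $n^n+1$ columns spaced by $p_0$. For each location, extremality is a strict partial order on these columns, and any two columns are comparable in one of the orders. Label each column by the sizes of the longest chains that end there, one for each order. The labels are distinct, so some chain has $n+1$ elements. This gives an additive multiset $\{k_1,\dots,k_n\}$ with sum at most $n^n$. Put $s_i=k_1+\dots+k_i$.

Consider any additive multiset that contains this one, and let $s$ be its sum. Fix a column $x$. For $0\le i\le n$, choose an extremal pair of length $sp_0$ starting in column $x+s_ip_0$. Two of these pairs, say for $i<j$, use the same location. By additivity, the part of the first pair between $x+s_ip_0$ and $x+s_jp_0$ is extremal. Concatenating it with the second pair shows that adding $k_{i+1},\dots,k_j$ keeps the multiset additive. After $2nr$ such additions, some $k_i$ has been added $2r$ times, which proves Step 1.

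Put $p_1=kp_0$ and $M=M_k$. Number the columns of one residue class modulo $p_1$ from 0 to $T$. A *run* of a location is a maximal interval of these indices along which $g$ increases by $M$ at each step.

*Step 2. Two runs cover all indices from $r$ to $T-r$.*

Fix such an index $i$. By Step 1, some run contains $[i-r,i+r]$. For $1\le t\le n+1$, consider the greatest length of a run containing $[i-tn,i+tn]$. At most $n$ runs contain $i$, so this length is the same for some $t$ and $t+1$. Let $[s,s+j]$ be a longest run for $t+1$.

Suppose that $s\ge n$ and $s+j\le T-n$. Apply Lemma 5 to $g(\cdot+jp_1)$ and $g$ between the indices $s-n$ and $s+n$, starting from the first node of the run. The path visits $n+1$ consecutive indices, and each node visited at such an index starts $j$ steps of gain $M$. Two of these nodes, at different indices, have the same location. They give a run longer than $j$ that contains $[i-tn,i+tn]$, a contradiction.

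So $i$ lies on a run that starts before $n$ or ends after $T-n$. The farthest-reaching run of each kind gives Step 2. After further cuts, we may assume that one run spans the interval.

*Step 3. Removing a linear part.*

Let $F(q,x)=p_1g(q,x)-Mx$. Then $F(v+p_1)\le F(v)$ for all $v$, and $F$ has a constant value $c$ on the run. A tight arc changes $F$ by at most $e=p_1+|M|$.

Clip $F$ to the range $[c-enp_1,\ c+enp_1]$. There are at most $np_1$ classes of nodes modulo $p_1$, and the clipped function is nonincreasing on each. So after a small number of cuts it is $p_1$-periodic, and it takes at most $np_1$ values.

Let $G_1$ consist of the nodes whose clipped value is connected to $c$ by steps of size at most $e$ through these values. Their values lie strictly inside the clipping range, so $g(v+p_1)=g(v)+M$ on $G_1$. No tight arc joins $G_1$ and $G\setminus G_1$, so $g$ is a solution on each of these sets. Since $G_1$ is nonempty, it meets every column. ∎

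### 4.3 Counting the long pieces

Group the columns into *blocks* of $P$ columns, omitting at least one block at each end of the interval. A *lane* is a class of nodes of $G$ modulo $P$. The values of a solution in block $i$ form a vector $g_i$ indexed by lanes.

A *piece* is a maximal range of blocks over which $g_{i+1}-g_i$ is a constant vector $\delta$, its *slope*. Its *length* is its number of steps. By Lemma 7, slopes have small entries. By Proposition 8, the number of pieces is at most a small number $N_0$.

We use a linear system to change the lengths of pieces. Select $K$ pieces, where $K$ is few, with slopes $\delta_j$ and finite lengths $t_j\ge4$. Restrict $g$ to the blocks from the first selected piece to the last, and add a constant to make it positive. A block is *kept* if it is not strictly inside a selected piece.

The unknowns of the system $\Sigma$ are the lengths $t_j$ and the values in the kept blocks. An integer assignment defines a function, by filling the selected pieces with progressions of slope $\delta_j$. The system requires that:

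- $t_j\ge4$, and the last block of the $j$-th selected piece equals its first block plus $t_j\delta_j$;
- every value in a kept block, and the slack of every arc with an end in a kept block, has the same sign as for $g$. This is expressed as $\le-1$, $=0$ or $\ge1$.

Along a selected piece, each value and each slack is affine in the block index, and for $g$ it does not take both strict signs. Its sign is therefore the same at all non-extreme positions, and is determined by its signs at the two extreme positions. So an integer solution of $\Sigma$ has the same pattern of signs as $g$, except that the periodic middle parts are longer or shorter.

Outside the columns of the $t_j$, each row of the matrix of $\Sigma$ has at most one entry 1, at most one entry $-1$, and zeros elsewhere. This part of the matrix is totally unimodular. Each of the $K$ remaining columns has small $\ell_1$-norm. By multilinearity of the determinant:

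> **(D)** Every subdeterminant of $\Sigma$, including its right-hand side, is at most a small number times the number of kept blocks, in absolute value.

**Lemma 9.** Let $K=V(n)+2$. There is a small $R$ such that, for every $T\ge1$, between the first and the last of any $K$ finite pieces longer than $RT$ lies a piece with length in $(T,RT]$.

*Proof.* Otherwise we can select $K$ pieces longer than $RT$ such that all other pieces between them have length at most $T$. We stretch the selected pieces and obtain, in the limit, a taut profile with $K-1$ singular points. This contradicts Proposition 4.

*Stretching.* There are at most $2N_0T$ kept blocks. By (D) and Cramer's rule, for a suitable small $R$ all vertices of the polyhedron of $\Sigma$ have coordinates at most $RT$. This polyhedron lies in the nonnegative orthant. So the point $z$ that describes $g$ is a convex combination of vertices plus a recession vector. Hence there is an integer recession vector $z'$ whose length coordinates $t'_j$ are all positive. For $s\in\mathbb N$, let $g^s$ be the function defined by $z+sz'$.

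To make $g^s$ a solution we need ranks. Break ties among the ranks of $g$, and fix a tight rank-decreasing arc at each Reacher node. Take $R>n!\,(9n)^n+4$. Then the middle part of each selected piece contains two blocks whose first columns have the same rank order and the same chosen edges. Scale $z'$ so that $t'_j$ is a multiple of the distance between these two blocks, and lengthen the piece by repeating the segment between them.

Consider the graph formed by Reacher's chosen arcs and Opponent's tight arcs. By induction on the number of copies, every excursion beyond a glued column returns to that column lower in the common order. So this graph remains acyclic, and $g^s$ is a solution.

*The limit.* Call the kept blocks between two consecutive selected pieces a *junction*. Lemma 7 holds for every $g^s$, so $z'$ is constant along each lane within a junction. Number the blocks of $g^s$ from 0. For every lane $\lambda$ there is then a continuous function $\varphi_\lambda$ on $(0,\sum_j t'_j)$ such that
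$$g^s_{\lfloor sx\rfloor}(\lambda)=s\,\varphi_\lambda(x)+O(1),$$
uniformly in $x$ and $s$. It has slope $\delta_j(\lambda)$ on an interval of length $t'_j$, for $j=1,\dots,K$ in turn. Let $S\subseteq Q$ be the set of lanes in the first column of a block.

*The profile $(\varphi_q)_{q\in S}$ is taut.* Let $(D,C,\rho)$ be a contact at a point $\xi$, where the functions of $C$ take the value $\eta$. Suppose that (F) fails for $\ell$ and $J$, with $\varphi_q(x^*)=\ell(x^*)-2\varepsilon$ for some $q\in C$, $x^*\in J$ and $\varepsilon>0$. Magnify the contact by a large integer $\mu$:
$$\psi(x)=\mu\Big(\varphi\big(\xi+\tfrac{x-x^*}{\mu}\big)-\eta\Big)+\ell(x^*)-\varepsilon .$$
Then $\psi_q(x^*)=\varphi_q(x^*)+\varepsilon$. For $\mu$ large enough, on $J$ we have $\psi_r\le\ell-\varepsilon$ for $r\in C$, and $\psi_r<\varphi_r-\varepsilon$ for $r\in S\setminus(C\cup D)$.

Translating $g^{\mu s}$ by whole blocks and adding a constant gives a solution $\hat g$ with $\hat g_{\lfloor sx\rfloor}=s\psi(x)+O(1)$. Take $s$ large. Apply Lemma 5 to $\hat g$ and $g^s$, between the first columns of the blocks that correspond to the ends of $J$, starting at $q$ in block $\lfloor sx^*\rfloor$. Along the path we have $\hat g>g^s$, and $g^s$ increases by at most 1 per arc. The path is simple, so it visits the first column of a block at least once in every $nP$ steps.

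We claim that all these visits are at locations of $C$. At a visit in $C$ we have $g^s<\hat g\le s(\ell-\varepsilon)+O(1)$. The bound $g^s\le s(\ell-\varepsilon)+O(1)$ still holds at the next visit, which excludes $D$. The inequality $\hat g>g^s$ excludes $S\setminus(C\cup D)$. This proves the claim.

So the path reaches an end of $J$ at a location of $C$, with $g^s\le s(\ell-\varepsilon)+O(1)$. This contradicts the hypothesis of (F). For $-\varphi$ the proof is the same, with the inequalities reversed and the two solutions exchanged in Lemma 5.

*Every junction gives a singular point.* Suppose that the point $x$ of the junction between the selected pieces $j$ and $j+1$ is regular. Near $x$, a tight path from any node reaches the first column of a block within $nP$ steps. So at each point there, every $\varphi_\lambda$ agrees with some $\varphi_q$, $q\in S$. By continuity and regularity, it coincides with one of them near $x$. Thus $\delta_j=\delta_{j+1}=\delta$, and lanes with equal values at $x$ have equal slopes.

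Apply Lemma 5 to $g^s(\cdot+P)$ and $g^s$, over the junction and the block preceding it. In the end columns their difference is $\delta$. The length of the path and the difference of the two solutions are bounded independently of $s$, so $g^s$ changes by $O(1)$ along the path. For large $s$, the path therefore starts and ends in lanes with the same value at $x$. It follows that $g^s_{i+1}-g^s_i\le\delta$ throughout the junction, and exchanging the two solutions gives equality.

Since $z'$ is constant along lanes within the junction, $g$ also has slope $\delta$ there. This contradicts the maximality of the $j$-th selected piece. ∎

**Proposition 10.** If $p$ is small, then all but few pieces of a solution have small length.

*Proof.* Let $c(T)$ be the number of finite pieces longer than $T$. If $c(RT)\ge K$, then Lemma 9 gives
$$c(T)\ \ge\ c(RT)+\lfloor c(RT)/K\rfloor\ \ge\ \big(1+\tfrac1{2K}\big)\,c(RT).$$
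Since $c(1)\le N_0$, we get $c(R^d)<K$ for $d=2K\lceil\log_2N_0\rceil$. The number $R^d$ is small. ∎

### 4.4 The behaviour around zero

We return to the threshold $f$, on the columns to the right of $\kappa$. We show that its low values are periodic, apart from at most $n$ changes of pattern. Between these changes its high values form a solution.

An integer $B\ge1$ is a *gap* of an interval if $f$ does not take the value $B$ there. Adding the same constant, or $\infty$, to all values above $B$ then gives a barrier on that interval. Indeed, a successor above $B$ contributes at least $B$ to $\Phi f$, so it never determines a value below $B$.

The *pattern* of $f$ is obtained by replacing all finite values above $B$ with one symbol, *high*. The *core* of the interval is obtained by removing $(B+3)^{2n}$ columns at each end.

**Lemma 11.** On the core, the pattern has a period $p\le(B+3)^{2n}$, and $f$ is a solution on the set of high nodes. Suppose that the core has at least $p+2$ columns, and let $\bar f$ be the periodic extension of its pattern, with *high* replaced by $\infty$. Then $f\le\bar f$ on the core and everywhere to its right.

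*Proof.* Take two subintervals of equal length whose patterns agree on the end columns. Raise the high values of one by a large constant, and translate it onto the other. Lemma 1 shows that the pattern of the second is at most that of the first, so by symmetry they are equal. Lemma 6 now gives the period.

Tight arcs from high nodes lead to high nodes, so (S) holds within the set of high nodes. Finally, $\bar f$ is a barrier that dominates $f$ on the core, and Lemma 1 applies. ∎

Call an increasing function *tame* if it is bounded by $H\mapsto(2H)^e$, with $e$ at most exponential in a polynomial of $n$. A composition of polynomially many functions with a common tame bound is tame.

**Lemma 12.** For every tame $\alpha$ there is a tame $\alpha^*$ with the following property. For $H\ge1$, every interval of $\alpha^*(H)$ columns contains an interval of $\alpha(B)$ columns with gap $B$, for some $B$ with $H<B\le\alpha^*(H)$.

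*Proof.* Put $l_{-1}=H$, $B_i=2nl_{i-1}$ and $l_i=\alpha(B_i)+2B_i$, and let $\alpha^*(H)=l_n$.

Consider an interval of $l_i$ columns. If $B_i$ is not a gap of its middle $\alpha(B_i)$ columns, follow tight rank-decreasing arcs from a node of value $B_i$ there. The first $B_i/2$ nodes are distinct and have values in $(B_i/2,3B_i/2)$. So they cover a subinterval of $l_{i-1}$ columns, in which we continue.

The ranges $(B_i/2,3B_i/2)$ are disjoint. If we failed for all of $i=n,\dots,0$, some column would contain $n+1$ different values, which is impossible. ∎

The next lemma shows that a decrease between two columns can be repeated forever, even if the very large values do not decrease.

**Lemma 13.** There is a tame $\Lambda$ with the following property. Let $x>\kappa$ and $d,H\ge1$. Suppose that every location $q$ satisfies $f(q,x+d)\le f(q,x)$ or $f(q,x)\ge\Lambda(d+H)$. Then there is a barrier $h\ge f$ on $[x,\infty)$ such that:

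1. $h(v+d)\le h(v)$ for all $v$;
2. $h(q,x)=\infty$ whenever $f(q,x)\ge\Lambda(d+H)$;
3. $h(v)=f(v)$ whenever $v$ lies in $[x,x+2d]$ and $f(v)\le H$.

*Proof.* Put $\Theta_j=H+n(jd+1)+1$. Say that $q$ sets a *record* at $j\ge2$ if $f(q,x+jd)$ is at most $\Theta_j$ and is smaller than $f(q,x+id)$ for all $1\le i<j$.

A location whose first record is at $j$ sets at most $\Theta_j+2$ records. Define $j_1=2$ and $j_{r+1}=2+n(\Theta_{j_r}+2)$. If records are set at all of $2,\dots,j_r$, then by induction at least $r$ locations have set one. So there is some $j\le j_{n+1}$ at which no record is set. Choose a tame $\Lambda$ with $\Lambda(d+H)>\Theta_{j_{n+1}}$.

By counting nodes, the interval $W=[x,x+jd]$ has a gap in $(H,\Theta_j]$. Let $c$ be the barrier on $W$ obtained from $f$ by replacing the values above this gap with $\infty$. Define
$$h(v)=\min\{c(v-kd)\mid k\ge0,\ v-kd\text{ lies in }W\}.$$

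For $v$ to the right of column $x$, this minimum is attained outside the end columns of $W$. For the left end, this is because $c(q,x+d)\le c(q,x)$. For the right end, it is because no record is set at $j$. Hence $h$ is a barrier. It equals $c$ on column $x$, so $h\ge f$ by Lemma 1. The three properties follow from the definition of $h$. ∎

**Proposition 14.** All but a small number of columns are covered by at most $n+1$ cores of intervals with small gaps.

*Proof.* An *anchor* is a tuple $(x_0,d_0,D,H_0)$ with $x_0>\kappa$ and $1\le d_0\le H_0$, such that $f(q,x_0+kd_0)\le H_0$ for all $q\in D$ and $k\ge0$. We start from $(\kappa+1,1,\emptyset,1)$.

Given an anchor, apply Lemma 12 to the columns following $x_0$, with $H=H_0$ and a tame $\alpha$ fixed below. This gives an interval with a gap $B>H_0$. Extend it to the right as far as possible, to $[a,b]$. If $b=\infty$, we stop.

Otherwise we construct an anchor with a larger set $D$. Its first column lies in $[a,b]$, and its bound is tame in $B$. The process therefore stops after at most $n+1$ stages, and all bounds remain small. Each interval starts at most a small distance after the end of the previous one, which gives the proposition.

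Let $p$ and $\bar f$ be as in Lemma 11, and put $p_0=(4^n)!\,p\,d_0$. The *reference columns* are the columns of the core congruent to $x_0$ modulo $p_0$. Let $D_1\supseteq D$ be the set of locations with value below $B$ in these columns. Each location of $D_1$ has the same value in all of them.

Every column used below lies within a distance of $b$ that is tame in $B$ and independent of $\alpha$. We fix $\alpha$ so large that the core extends at least $p_0$ columns to the left of all of them.

Put $d=((B+3)^{2n}+1)p_0$, and let $x+d$ be the last reference column. Then $b+1\le x+2d$. Let $H_1=\Lambda(d+B)$.

*Step 1. Some $q\notin D_1$ has $f(q,x)<H_1$.*

Otherwise Lemma 13 applies to $x$, $d$ and $B$. It gives a barrier $h$ with $h\ge\bar f$ on column $x$. By maximality of $b$, some node $w$ in column $b+1$ has $f(w)=B$, and so $h(w)=B$. Since $f\le\bar f$, we have $\bar f(w)=\infty$.

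Translate $h$ to the left by $2d$. Lemma 1 gives $f(w-2d)\le B$. But $w-2d$ lies in the core and $\bar f(w-2d)=\infty$, so $f(w-2d)>B$. This is a contradiction.

*Step 2. The new anchor.*

Choose a tame $\beta$ with $\beta(B')\ge3(B'+3)^{2n}+p_0+2$ for all $B'\ge B$. Put
$$\gamma(H)=\Lambda(\beta^*(H)+H)+5n\beta^*(H).$$
Column $x$ contains at most $n$ values. So for some $H$ among $H_1,\gamma(H_1),\dots,\gamma^n(H_1)$, it has no value in $(H,\gamma(H)]$.

Apply Lemma 12 to the $\beta^*(H)$ columns preceding $x$. We obtain an interval with a gap $B'>H$ whose core contains a reference column $x'$. Let $p'$ be the period of this core.

If $f(q',x')<B'$ for some $q'\notin D_1$, then Lemma 11 gives the anchor $(x',p',D_1\cup\{q'\},\max(B',p'))$.

Otherwise put $d'=x-x'$. We check the hypothesis of Lemma 13 for $x'$, $d'$ and $H$, at each location $r$.

- If $r\in D_1$, then $f(r,x)=f(r,x')$.
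- If $r\notin D_1$ and $f(r,x)\le H$, then $f(r,x)<B'<f(r,x')$.
- If $f(r,x)>\gamma(H)$, then either both values are infinite, or Lemma 7 gives $f(r,x')\ge\gamma(H)-5nd'\ge\Lambda(d'+H)$.

The resulting barrier shows that $f(r,x+kd')\le H$ for all $r\in D_1\cup\{q\}$ and $k\ge0$. So $(x,d',D_1\cup\{q\},\max(H,d'))$ is an anchor. ∎

### 4.5 Deciding the winner

Apply Propositions 8 and 10 to the high nodes of each core, and take the product of the periods. This gives the shape of the winning set.

**Corollary 15.** For a short-ranged game with objective $(\kappa,0)$, there are a small $P$ and few disjoint intervals, one of them infinite, that cover all but a small number of columns. On each of them, $f(v+P)=f(v)+\delta(v)$, where $\delta$ is $P$-periodic, has small integer entries, and vanishes where $f$ is $\bot$ or $\infty$.

We have not bounded the lengths of these intervals. The last step is to shorten them.

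**Theorem 16.** Reach-NBVASS$^1_2((1,0))$ is EXPSPACE-complete, and Reach-NBVASS$_2((1,0))$ is 2EXPSPACE-complete. The upper bounds hold for all objectives $(\kappa,0)$, with $\kappa\ge0$ part of the input.

*Proof.* Hardness is Theorem 3. Splitting edges costs one exponential, so it remains to prove membership in EXPSPACE for short-ranged games.

Suppose that the initial configuration $(v_0,y_0)$ is losing, that is, $f(v_0)<y_0$. Trim the intervals of Corollary 15 so that they consist of whole blocks of $P$ columns and lie to the right of $\kappa$ and $v_0$. Discard those with fewer than five blocks.

Form the system $\Sigma$ of Section 4.3 for $f$, with the finite intervals as selected pieces. The kept blocks run from column 0 to the first block of the infinite interval, and their number is small. The entries $\bot$ and $\infty$ stay fixed, and the sign constraints concern finite values and arcs between them. If $f(v_0)\ne\bot$, add the constraint that the value at $v_0$ is less than $y_0$.

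An integer solution of this system defines a function $h$, continued along the infinite interval with the same slope as $f$. On that interval, each finite value and each slack of $f$ is an arithmetic progression that never changes between the two strict signs. Its signs are therefore determined by its first sign and its slope, and $h$ preserves both.

The inequality $h(v)\ge\Phi h(v)$ depends only on the signs of the slacks at $v$, and on which of $v$ and its successors have value $\bot$, 0 or $\infty$. These data are as for $f$. Hence
$$h\ge\Phi h,\qquad h(q_f,\kappa)\ge0,\qquad h(v_0)<y_0.\tag{1}$$

If an integer system of linear inequalities in $N$ unknowns has an integer solution, then it has one with entries at most $(N+1)\Delta$ in absolute value, where $\Delta$ bounds the subdeterminants of its augmented matrix [12, Section 17.1]. Our system is satisfied by $f$, so by (D) it has a small integer solution.

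Thus (1) has a solution $h$ of the following form, for a small $X$ to the right of $\kappa$ and $v_0$. Its finite values up to column $X+P+1$ are small. From column $X$ on, it satisfies $h(v+P)=h(v)+\delta(v)$, for a small nonnegative $P$-periodic $\delta$. Conversely, by Lemma 1, any $h$ satisfying (1) proves that $(v_0,y_0)$ is losing.

A nondeterministic algorithm guesses $X$, $P$ and the columns $0,\dots,X+P+1$ of $h$, together with $\delta$ from column $X$ on. It stores three consecutive columns at a time, as well as columns $X$ and $X+1$. It checks that:

- condition (1) holds up to column $X$;
- columns $X+P$ and $X+P+1$ are obtained from columns $X$ and $X+1$ by adding $\delta$, and carry the same $\delta$;
- $h+k\delta\ge\Phi(h+k\delta)$ on columns $X+1,\dots,X+P$, for all $k\ge0$.

The last check compares affine functions of $k$ with small integer coefficients, so it is enough to try all $k$ up to a small bound. Every number involved has exponentially many bits. By Savitch's theorem and closure under complement, the problem is in EXPSPACE. ∎

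## 5 Conclusion

Under the non-blocking semantics, adding a counter with objective value 0 to a counter with objective value 1 raises the complexity by exactly one exponential. Short-ranged games go from PSPACE to EXPSPACE, and games with binary updates go from EXPSPACE to 2EXPSPACE. The clocks of Section 3 also show that the doubly exponential period in Corollary 15 is unavoidable.

For the objective $(0,0)$ we obtain only the upper bounds. There the winning set is downward closed in both counters, so our clocks cannot be built, and we leave its exact complexity open.
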